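\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Two Approximation Thresholds for Max Cover\\ under Approximate Edge Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhulipala and Li introduced edge-differential privacy for Max Cover and gave an efficient private algorithm with ratio $1-1/e-\eta$. With $n$ elements, $m$ sets and budget $k$, pure privacy forces an additive error that grows logarithmically in $m$. We determine the approximation ratios at which $(\epsilon,\delta)$-edge privacy, for small $\epsilon$, can avoid this growth. The threshold is $3/4$ for computationally unbounded algorithms. For polynomial-time algorithms, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, it is
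\[
\alpha^*=1-(1-1/e)\,e^{-(e-2)/(e-1)}\approx 0.5838 .
\]

Specifically, fix $\eta>0$ and let $\epsilon$ be sufficiently small in terms of $\eta$. Even with $\delta=\epsilon$, ratio $3/4+\eta$ requires error $\Omega(k\log(m/k)/\epsilon)$ for every $k\ge3$. Ratio $\alpha^*+\eta$ in polynomial time requires worst-case error $\Omega(k\log(m)/\epsilon)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Conversely, ratio $3/4-\eta$, and ratio $\alpha^*-\eta$ in polynomial time, are attainable in expectation with error $O(k\log(n\log(m)/\delta)/\epsilon)$. Since $\alpha^*<1-1/e<3/4$, the ratio of Dhulipala and Li lies in a range where this smaller error is possible but, under the same assumption, not in polynomial time.
\end{abstract}

\section{Introduction}

In the Max Cover problem, the input is a universe $\mathcal U$ of $n$ elements, a list $\mathcal S=(S_1,\dots,S_m)$ of subsets of $\mathcal U$, and a budget $k$. The task is to name at most $k$ sets with as large a union as possible. Dhulipala and Li~\cite{DL24} proposed to study it under \emph{edge-differential privacy}, which hides whether one element belongs to one set. The older notion of \emph{node-differential privacy}~\cite{GLMRT10} hides an entire element. Call an algorithm an $(\alpha,\beta)$-approximation if its expected coverage is at least $\alpha\cdot\OPT-\beta$. They gave an efficient $\epsilon$-edge private $(1-1/e-\eta,\tilde O(k/\epsilon))$-approximation.

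The logarithmic factors in~\cite{DL24} are written in terms of $n$, which is appropriate when $m$ is polynomial in $n$. In general the number of sets matters. Under pure privacy the error is $\Omega(k\log(m/k)/\epsilon)$ in both models~\cite{GLMRT10,DL24}, and Ghazi et al.~\cite{GKKMS24} have since obtained ratio $1-1/e-\eta$ with error $O(k\log(m)/\epsilon)$ even under node privacy. So for $\delta=0$ the finer privacy notion can gain very little. For $\delta>0$, the following two examples point in opposite directions.

\begin{example}\label{ex:one}
Let $k=1$. An edge affects the size of only one set. We may therefore add independent truncated Laplace noise, of magnitude at most $O(\log(1/\delta)/\epsilon)$, to every size and report the largest. This is $(\epsilon,\delta)$-edge private, and its error does not depend on $m$.
\end{example}

\begin{example}\label{ex:two}
Suppose one set $A$ is a secret half of the universe, and the other sets come from a huge public family that can tile the complement of any plausible $A$. An optimal solution consists of $A$ and a tiling of its complement. The names of the tiles reveal $A$, so a private algorithm must use tiles that are nearly independent of $A$. Half of what they cover is then wasted.
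\end{example}

The second obstacle costs only a constant fraction of the optimum. This suggests that the answer depends on the ratio, and we ask: \emph{up to which approximation ratio can an edge-private algorithm avoid paying $\log m$?}

\subsection{Our Contributions}

We answer this question for small $\epsilon$, both with and without a bound on the running time. Throughout,
\[
\alpha^*=1-(1-1/e)\,e^{-(e-2)/(e-1)}=0.5838\ldots
\]
Our main result is a lower bound for efficient algorithms. It begins strictly below $1-1/e$, at ratios that the non-private greedy algorithm attains.

\begin{theorem}\label{thm:hard}
For every $\eta>0$ there are $c,\epsilon_0>0$ such that the following holds for all fixed $\epsilon\in(0,\epsilon_0]$ and $C\ge1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no $(\epsilon,\epsilon)$-edge differentially private algorithm running in time $\mathrm{poly}(m,n)$ is an $(\alpha^*+\eta,\;ck\ln(m)/\epsilon)$-approximation on all instances with $m\ge n^C$.
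\end{theorem}

Above $3/4$, Example~\ref{ex:two} leads to an unconditional bound.

\begin{theorem}\label{thm:info}
Let $k\ge3$, $m\ge2k$, $0<\eta\le1/4$, $0<\epsilon\le\eta/2$ and $0\le\delta\le\epsilon$. For some $n=\Theta(\eta k\log(m/k)/\epsilon)$, every $(\epsilon,\delta)$-edge differentially private $(3/4+\eta,\beta)$-approximation has
\[
\beta\ge\eta n/2=\Omega(\eta^2k\log(m/k)/\epsilon).
\]
\end{theorem}

For constant $\eta$, both errors are matched by known pure-privacy algorithms: the first by~\cite{GKKMS24} at ratios below $1-1/e$, and the second by the exponential mechanism. We show that the two ratios are also best possible. Just below them, $\log m$ can be replaced by $\log\log m+\log(n/\delta)$.

\begin{theorem}\label{thm:alg}
Let $m\ge2$ and $\epsilon,\delta,\eta\in(0,1/2)$. For some
\[
\beta=O\!\left(\frac{k}{\eta^2\epsilon}\log\frac{n\log m}{\delta}\right),
\]
there are $(\epsilon,\delta)$-edge differentially private algorithms that give
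\begin{enumerate}
\item a $(3/4-\eta,\beta)$-approximation, with no bound on the running time;
\item an $(\alpha^*-\eta,\beta)$-approximation in polynomial time.
\end{enumerate}
\end{theorem}

Take $\eta$ constant. If $m\le2^n$, which holds whenever the sets are distinct, the error is $O(k\log(n/\delta)/\epsilon)$. It is asymptotically smaller than that of~\cite{GKKMS24} when $m$ is superpolynomial in $n/\delta$, and only then. Proposition~\ref{prop:floor} adds two comparisons by standard arguments. Under node privacy with small $\epsilon$, the logarithmic dependence on $m$ remains at \emph{every} constant ratio, so Theorem~\ref{thm:alg} separates the two privacy notions. Under edge privacy, a logarithmic dependence on $1/\delta$ is necessary for large $m$. We do not settle what happens exactly at the two thresholds.

Both constants come from one formula. An optimal solution consists of sets that have many substitutes and sets that have few. The first kind can be replaced by a random sample, drawn with almost no knowledge of the second kind. The second kind can be listed privately. Suppose the sample misses an element with probability $h(x)$ when it covers it $x$ times in expectation, and we optimize over the list with ratio $\rho$. The overall ratio is then
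\begin{equation}\label{eq:alpha}
\alpha=1-\max_{x\ge0}\;h(x)\,(1-\rho+\rho x).
\end{equation}
With unlimited time, $h(x)=1-x$ and $\rho=1$. The maximum is at $x=1/2$, and $\alpha=3/4$. In polynomial time, $h(x)=e^{-x}$ and $\rho=1-1/e$. The maximum is at $x=2-1/\rho=(e-2)/(e-1)$, and $\alpha=\alpha^*$. The reduction behind Theorem~\ref{thm:hard} forces both computational losses and the privacy loss in a single instance.

\subsection{Related Work}

Private Max Cover goes back to Gupta et al.~\cite{GLMRT10}. Their lower bound, which~\cite{DL24} transfers to edge privacy, is a packing argument for $\delta=0$. Chaturvedi, Nguyen and Nguyen~\cite{CNN23} extended it to approximate node privacy and obtained $\Omega(k\log(\epsilon/\delta)/\epsilon)$ for large $m$; this bound does not grow with $m$. Lower bounds that do grow with the number of candidates are known for private selection~\cite{BU17,SU17}, where one person affects all the scores. Example~\ref{ex:one} shows that they do not carry over directly to edge privacy. Dick, Joseph and Raman~\cite{DJR26} treat node-private coverage with an unknown list of sets. Their error depends on the maximum degree of an element and on the logarithm of the number of nonempty sets. Like them, we shorten the list with a thresholded Gaussian mechanism~\cite{GGKSSY20} and then run a known algorithm on it. The scores that we threshold are different.

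The constant $3/4$ has appeared outside privacy. D\"utting et al.~\cite{DFLNSZ24} proved that it is the optimal ratio for \emph{addition-robust} coverage, where a solution is chosen before some further sets are revealed. Theorem~\ref{thm:info} is a private counterpart of their ``perfect alignment'' example. The $3/4$ case of Lemma~\ref{lem:robust} is a version of their positive result, with caps that make the distribution stable. Fu, Zhang and Tao~\cite{FZT26} study computational barriers in that line of work. In the private setting no partition into present and future sets is given, and finding one privately is the main algorithmic step.

Our reduction starts from Feige's hardness construction~\cite{Fei98}. Hardness of approximation was recently also used by Hillebrand et al.~\cite{HMSV26} to show that a tractable voting problem becomes intractable under privacy.

\section{Preliminaries}

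\subsection{Privacy Notions for Max Cover}

The parameters $n,m,k$ are public. For $I\subseteq[m]$, write $S(I)=\bigcup_{i\in I}S_i$. An algorithm outputs a set $I$ of at most $k$ indices, and $\OPT=\max_{|I|\le k}|S(I)|$. A guarantee $|S(I)|\ge\alpha\OPT-\beta$ that holds with probability $1-p$ implies an $(\alpha-p,\beta)$-approximation in expectation. Our lower bounds therefore apply to high-probability guarantees too.

\begin{definition}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(X)\in\mathcal E]\le e^\epsilon\Pr[\mathcal M(X')\in\mathcal E]+\delta$ for all neighboring inputs $X,X'$ and all events $\mathcal E$. For \emph{edge} privacy, two set systems are neighbors if they differ in the membership of one element in one set. For \emph{node} privacy, the set system is public, only elements of a private subset $R\subseteq\mathcal U$ count toward the objective, and neighbors differ in one element of $R$.
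\end{definition}

\subsection{Differential Privacy Background}

We use three standard facts, all found in~\cite{DR14}. First, privacy parameters add under adaptive composition. Second, given $M$ candidates with scores of sensitivity $1$, the exponential mechanism is $\epsilon$-private and loses $O(\log(2M)/\epsilon)$ in expected score. Third, let $\epsilon<1$ and let two vectors be at Euclidean distance at most $\Delta$. Adding independent Gaussian noise of standard deviation $(\Delta/\epsilon)\sqrt{2\ln(2/\delta)}$ to each coordinate makes them $(\epsilon,\delta)$-indistinguishable. As usual, algorithms may sample real-valued noise.

\begin{lemma}\label{lem:group}
Let $\mathcal M$ be $(\epsilon,\delta)$-differentially private, and let $X,X'$ be at most $j$ neighbor steps apart. Then $\mathcal M(X)$ and $\mathcal M(X')$ have total variation distance at most $j(\epsilon+\delta)$. Moreover, $\Pr[\mathcal M(X)\in\mathcal E]\le e^{j\epsilon}(\Pr[\mathcal M(X')\in\mathcal E]+\delta/\epsilon)$ for every event $\mathcal E$.
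\end{lemma}
\begin{proof}
If probabilities $p,p'$ satisfy $p\le e^\epsilon p'+\delta$, then $p-p'\le(1-e^{-\epsilon})p+\delta\le\epsilon+\delta$. The triangle inequality gives the first claim. For the second, iterate the definition and use $\sum_{i<j}e^{i\epsilon}\le e^{j\epsilon}/\epsilon$.
\end{proof}

We also need the following result. Each record of the dataset is a monotone submodular function $2^{[M]}\to[0,1]$, the objective is the sum of the records, and neighbors differ by adding or removing a record.

\begin{theorem}[{\cite[Theorem 1.2]{GKKMS24}}]\label{thm:gkkms}
For $\epsilon,p,\eta\in(0,1)$, a polynomial-time $\epsilon$-differentially private algorithm finds, with probability $1-p$, a set of size $k$ and value at least $(1-1/e-\eta)\OPT-O(k\log(M/p)/(\eta\epsilon))$.
\end{theorem}

It lets us complete a partial solution $L$ from a short list $\mathcal K$.

\begin{lemma}\label{lem:complete}
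Let $\rho\in\{1,1-1/e\}$, $\epsilon'\in(0,1)$ and $\eta\in(0,1/4]$. Given public $\mathcal K,L\subseteq[m]$ and $k'\ge0$, an $\epsilon'$-edge private algorithm returns $I\subseteq\mathcal K$ with $|I|\le k'$ and
\[
\E|S(I)\setminus S(L)|\ge(\rho-2\eta)\max_{I^*\subseteq\mathcal K,\,|I^*|\le k'}|S(I^*)\setminus S(L)|-O\!\left(\frac{k'\log((|\mathcal K|+1)/\eta)}{\eta\epsilon'}\right).
\]
For $\rho=1-1/e$ it runs in polynomial time.
\end{lemma}
\begin{proof}
The cases $k'=0$ and $k'\ge|\mathcal K|$ are trivial. For $\rho=1$, use the exponential mechanism on the at most $(|\mathcal K|+1)^{k'}$ candidates. Otherwise, give each element $u$ the record $I\mapsto\one[u\in S(I)\setminus S(L)]$. Changing an edge replaces at most one record. Apply Theorem~\ref{thm:gkkms} with privacy parameter $\epsilon'/2$ and $p=\eta$.
\end{proof}

\section{Spread Solutions and Their Prices}\label{sec:spread}

Our main subroutine finds a random solution that uses each set with only a tiny probability. Such a solution barely depends on any one set, so it can be published. It may be poor, because some sets have no substitutes. We detect those sets through the dual prices of their caps.

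Fix a budget $\kappa\in[k]$. We analyze two variants at once. Each draws $r$ independent \emph{bundles} from a family $\mathcal C$ of subsets of $[m]$.
\begin{center}
\begin{tabular}{l|c|c|c|c|c}
variant & $\mathcal C$ & $r$ & $h(x)$ & $\rho$ & $\alpha$ in \eqref{eq:alpha}\\\hline
exhaustive & subsets of size at most $\kappa$ & $1$ & $1-x$ & $1$ & $3/4$\\
efficient & subsets of size at most $1$ & $\kappa$ & $e^{-x}$ & $1-1/e$ & $\alpha^*$
\end{tabular}
\end{center}
Let $g(x)=\int_0^xh(t)\,dt$. On $[0,r]$ the function $g$ is concave, and both $g$ and $h$ take values in $[0,1]$. Set
\[
\Lambda=k\ln(m+1)\ge\ln|\mathcal C|,\qquad\delta_0=\frac{\delta}{10n},\qquad\gamma=\frac{\delta_0^2}{k^4\Lambda}.
\]

\begin{definition}
For a distribution $\mu$ on $\mathcal C$ with Shannon entropy $H(\mu)$, let
\[
x_u(\mu)=r\Pr_{c\sim\mu}[u\in S(c)],\qquad\Phi(\mu)=\sum_{u\in\mathcal U}g(x_u(\mu))+\frac{H(\mu)}{\Lambda}.
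\]
For $z\in[0,\infty)^m$, call $\mu$ \emph{$z$-spread} if $r\Pr_{c\sim\mu}[i\in c]\le\gamma z_i$ for every $i\in[m]$. Let $W(z)$ be the maximum of $\Phi$ over the $z$-spread distributions, and let $\mu_z$ be the maximizer.
\end{definition}

The point mass on the empty bundle is always feasible, and $\Phi$ is continuous and strictly concave, so $\mu_z$ exists and is unique. The function $W$ is nondecreasing and concave, with values in $[0,n+1]$. In particular, it is Lipschitz and differentiable almost everywhere on $[1,2]^m$. In this section and the next, a prime on $W,\Phi,\mu,\lambda$ or $v$ denotes the same quantity for an edge-neighbor of the input.

\begin{lemma}\label{lem:stable}
For $z\in[1,2]^m$ we have $|W(z)-W'(z)|\le2\gamma$, and $\mu_z,\mu'_z$ have total variation distance at most $\delta_0/k^2$.
\end{lemma}
\begin{proof}
The feasible region does not depend on the input. Suppose the inputs differ in whether $u\in S_i$. For a $z$-spread $\mu$, only $x_u(\mu)$ changes, and by at most $r\Pr[i\in c]\le2\gamma$. Hence $|\Phi(\mu)-\Phi'(\mu)|\le2\gamma$, which gives the first claim.

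By Pinsker's inequality, $H$ is $1$-strongly concave in the $\ell_1$ norm. Thus each of $\Phi(\mu_z)-\Phi(\mu_z')$ and $\Phi'(\mu'_z)-\Phi'(\mu_z)$ is at least $\|\mu_z-\mu_z'\|_1^2/(2\Lambda)$. Their sum is at most $4\gamma$. Therefore $\frac12\|\mu_z-\mu'_z\|_1\le\sqrt{\gamma\Lambda}=\delta_0/k^2$.
\end{proof}

Closeness of $W$ and $W'$ does not by itself make their gradients close, so we average over random caps. From now on, $z$ has independent coordinates with density $2\sin^2(\pi t)$ on $[1,2]$. Define
\[
\lambda_i(z)=\frac1\gamma\,\frac{\partial W}{\partial z_i}(z),\qquad\lambda_i=\E_z[\lambda_i(z)].
\]
We call $\lambda_i$ the \emph{price} of set $i$. The whole price vector has constant Euclidean sensitivity, whatever the number of sets. The proof uses the same integration by parts as the Cram\'er--Rao bound.

\begin{lemma}\label{lem:price}
We have $\lambda\ge0$, $\|\lambda\|_1\le(n+1)/\gamma$ and $\|\lambda-\lambda'\|_2\le4\pi$.
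\end{lemma}
\begin{proof}
Monotonicity gives $\lambda_i(z)\ge0$. Concavity gives $\langle\nabla W(z),z\rangle\le W(z)-W(0)\le n+1$. Since every $z_i\ge1$, the $\ell_1$ bound follows.

Let $\psi(t)=-2\pi\cot(\pi t)$, which is minus the logarithmic derivative of the density. The density vanishes at $1$ and $2$, so integrating by parts in $z_i$ gives
\begin{equation}\label{eq:parts}
\gamma\lambda_i=\E[W(z)\psi(z_i)].
\end{equation}
We have $\E[\psi(z_i)]=0$ and $\E[\psi(z_i)^2]=8\pi^2\int_1^2\cos^2(\pi t)\,dt=4\pi^2$. By independence, the random variables $\psi(z_i)/(2\pi)$ are orthonormal. Bessel's inequality and Lemma~\ref{lem:stable} now give
\[
\gamma^2\|\lambda-\lambda'\|_2^2=\sum_{i}\big(\E[(W(z)-W'(z))\psi(z_i)]\big)^2\le4\pi^2\,\E[(W(z)-W'(z))^2]\le16\pi^2\gamma^2.\qedhere
\]
\end{proof}

A \emph{spread sample} $L$ is obtained by drawing $z$ and then taking the union of $r$ independent bundles from $\mu_z$. In both variants $|L|\le\kappa$. The next lemma says that $L$ can stand in for any $\kappa$ cheap sets, whichever region $A$ the rest of the optimum covers.

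\begin{lemma}\label{lem:robust}
For every $A\subseteq\mathcal U$ and every $O\subseteq[m]$ with $|O|\le\kappa$, a spread sample satisfies
\[
\E\big[|S(L)|+\rho\,|A\setminus S(L)|\big]\ge\alpha\,|A\cup S(O)|-\sum_{i\in O}\lambda_i-1.
\]
\end{lemma}
\begin{proof}
Fix $z$ at which $W$ is differentiable, and write $x_u=x_u(\mu_z)$ and $h_u=h(x_u)$. For a bundle $c$ and $t\in(0,1)$, let $\mu^t$ be the mixture of $\mu_z$, with weight $1-t$, and the point mass on $c$. It is $(z+(tr/\gamma)\one_c)$-spread, and $H(\mu^t)\ge(1-t)H(\mu_z)\ge H(\mu_z)-t\Lambda$. Hence
\[
W(z+(tr/\gamma)\one_c)-W(z)\ge\sum_u\big(g(x_u(\mu^t))-g(x_u)\big)-t.
\]
Dividing by $tr$ and letting $t\to0$, we obtain
\[
\sum_{u\in S(c)}h_u\le\sum_{i\in c}\lambda_i(z)+\frac1r\Big(\sum_uh_ux_u+1\Big).
\]
In both variants, $O$ is a disjoint union of at most $r$ bundles. Summing over them gives
\begin{equation}\label{eq:kkt}
\sum_{u\in S(O)}h_u\le\sum_{i\in O}\lambda_i(z)+\sum_uh_ux_u+1.
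\end{equation}

Given $z$, the sample misses $u$ with probability $(1-x_u/r)^r\le h_u$. Since $\rho\le1$, the conditional expectation of $|S(L)|+\rho|A\setminus S(L)|$ is at least $\sum_u(1-h_u)+\rho\sum_{u\in A}h_u$. By $\rho$ times \eqref{eq:kkt}, this is at least
\[
\sum_u\Big(1-h_u-\rho h_ux_u+\rho h_u\one[u\in A\cup S(O)]\Big)-\sum_{i\in O}\lambda_i(z)-1.
\]
For $u\in A\cup S(O)$, the summand equals $1-h_u(1-\rho+\rho x_u)$, which is at least $\alpha$ by \eqref{eq:alpha}. For any other $u$ it is nonnegative, because $h(x)(1+x)\le1$ in both variants. Taking the expectation over $z$ finishes the proof.
\end{proof}

\section{Edge-Private Max Cover below the Thresholds}

The algorithm publishes a short list $\mathcal K$ of expensive sets, draws a spread sample, and completes the sample from $\mathcal K$. It does not know how many optimal sets are cheap, so it tries $O(1/\eta)$ budgets.

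We may assume that $\eta\le1/4$, $k\le n$ and $\eta\ge1/n$, since outside the last two conditions the claimed error can be taken larger than $n$. Let $s=\lceil\eta k\rceil$, and let $\mathcal B=\{\min(js,k):1\le j\le\lceil k/s\rceil\}$. Then $b=|\mathcal B|\le\min(k,\lceil1/\eta\rceil)$. Set
\[
K=\frac{b(n+1)}{\gamma},\qquad\sigma=\frac{45\sqrt b}{\epsilon}\sqrt{2\ln(2/\delta_0)},\qquad\tau=2+\sigma\sqrt{2\ln(K/\delta_0)}.
\]

\begin{algorithm}[h]
\caption{Edge-Private Max Cover (either variant)}\label{alg:main}
\begin{algorithmic}[1]
\STATE For each $\kappa\in\mathcal B$, compute the price vector $\lambda^\kappa$. Let $v_i=\max_{\kappa\in\mathcal B}\lambda_i^\kappa$.
\STATE Draw independent $Z_i\sim\mathcal N(0,\sigma^2)$. Let $\mathcal K=\{i:v_i>2\text{ and }v_i+Z_i>\tau\}$.
\STATE For each $\kappa\in\mathcal B$, draw a spread sample $L_\kappa$ with fresh randomness. Let $L_0=\emptyset$.
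\FOR{$\kappa\in\mathcal B\cup\{0\}$}
\STATE Obtain $I_\kappa$ from Lemma~\ref{lem:complete} with $\mathcal K$, $L_\kappa$, $k'=k-\kappa+s-1$ and $\epsilon'=\epsilon/(3(b+1))$.
\STATE Let $T_\kappa=L_\kappa\cup I_\kappa$. If $|T_\kappa|>k$, replace it by a uniformly random subset of size $k$.
\ENDFOR
\STATE Output one $T_\kappa$, chosen by the $(\epsilon/3)$-private exponential mechanism with score $|S(T_\kappa)|$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and Utility Guarantees}

\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:main} is $(\epsilon,5\delta_0)$-edge differentially private.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:price}, $\|v\|_1\le K$ and $\|v-v'\|_2\le4\pi\sqrt b$. For Line 2 we use only the following weaker property:
\begin{equation}\label{eq:weak}
\|v-v'\|_2\le15\sqrt b,\quad\text{and each of $v,v'$ has at most $K$ coordinates above $2$.}
\end{equation}
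Let $J$ be the set of coordinates at which $v$ or $v'$ exceeds $2$. By the Gaussian mechanism, the random sets $\{i\in J:v_i+Z_i>\tau\}$ and $\{i\in J:v'_i+Z_i>\tau\}$ are $(\epsilon/3,\delta_0)$-indistinguishable. The first differs from $\mathcal K$ only if $Z_i>\tau-2$ for some $i\in J$ with $v_i\le2$. There are at most $K$ such indices, so this has probability at most $Ke^{-(\tau-2)^2/(2\sigma^2)}=\delta_0$. The same holds for $v'$. As $2+e^{\epsilon/3}\le4$, releasing $\mathcal K$ is $(\epsilon/3,4\delta_0)$-private.

Line 3 draws at most $k^2$ bundles. Use the same caps on both inputs and apply Lemma~\ref{lem:stable}: this line is $(0,\delta_0)$-private. The calls in Line 5 together cost $\epsilon/3$, as does Line 8. Composition gives the result.
\end{proof}

\begin{lemma}\label{lem:utility}
Algorithm~\ref{alg:main} is an $(\alpha-3\eta,\beta)$-approximation, with $\beta$ as in Theorem~\ref{thm:alg}.
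\end{lemma}
\begin{proof}
Fix an optimal solution $O$ and condition on $Z$. This fixes $\mathcal K$ and does not affect the law of the samples. Let $O_1=O\cap\mathcal K$ and $O_2=O\setminus\mathcal K$. Let $\kappa$ be the least member of $\mathcal B\cup\{0\}$ with $\kappa\ge|O_2|$. Then $|O_2|\ge\kappa-s+1$, so $|O_1|\le k-\kappa+s-1$ and $O_1$ is feasible in Line 5.

Every $i\in O_2$ has $v_i\le\tau+|Z_i|$. Lemma~\ref{lem:robust}, applied to $S(O_1)$ and $O_2$, gives
\[
\E\big[|S(L_\kappa)|+\rho|S(O_1)\setminus S(L_\kappa)|\big]\ge\alpha\OPT-\sum_{i\in O}(\tau+|Z_i|)-1.
\]
This also holds for $\kappa=0$, since then $O_1=O$ and $\rho\ge\alpha$. We have $|\mathcal K|\le K$ and $k'\le2k$, so Lemma~\ref{lem:complete} yields
\[
\E|S(L_\kappa\cup I_\kappa)|\ge(\alpha-2\eta)\OPT-\sum_{i\in O}(\tau+|Z_i|)-O\!\left(\frac{kb\log(K/\eta)}{\eta\epsilon}\right).
\]
Since $|L_\kappa\cup I_\kappa|\le k+s-1\le(1+\eta)k$, each covered element stays covered in Line 6 with probability at least $1-\eta$. Line 8 loses a further $O(\log(2b+2)/\epsilon)$ in expectation relative to the best candidate.

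Finally, average over $Z$. We have $\E|Z_i|\le\sigma\le\tau=O(\sqrt b\log(K/\delta_0)/\epsilon)$ and $b=O(1/\eta)$. The assumptions $k\le n$ and $\eta\ge1/n$ give $\log(K/(\eta\delta_0))=O(\log(n\log(m)/\delta))$. The total error is therefore as claimed.
\end{proof}

\subsection{Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
After rescaling $\eta$, Lemmas~\ref{lem:privacy} and~\ref{lem:utility} prove everything except the running time of the efficient variant. If $\delta<1/m$, we simply apply Lemma~\ref{lem:complete} with $\rho=1-1/e$, $\mathcal K=[m]$, $L=\emptyset$ and $k'=k$, which already meets the guarantee. So assume $\delta\ge1/m$. Then $1/\gamma$ and $1/\delta_0$ are polynomial in $m$ and $n$.

In the efficient variant, $W(z)$ is the value of an explicit concave program in $m$ variables, whose feasible region is a box intersected with a halfspace. The ellipsoid method finds a feasible point within any inverse-polynomial $\xi$ of optimal in polynomial time. By strong concavity, that point is within $\ell_1$ distance $\sqrt{2\Lambda\xi}$ of $\mu_z$. So Line 3 can be carried out up to total variation distance $\delta_0$.

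By \eqref{eq:parts}, each price is the mean of $W(z)\psi(z_i)/\gamma$, whose second moment is at most $(2\pi(n+1)/\gamma)^2$. Evaluating $W$ to accuracy $\xi$ changes this variable by at most $2\pi\xi/\gamma$ in $L^2$. Average polynomially many samples, and apply Markov's inequality to the total squared error. This gives an estimate $\hat v$ with $\|\hat v-v\|_2\le1$, except with probability $\delta_0$. We use $\hat v$ in Line 2.

Any two such accurate estimates on neighboring inputs satisfy \eqref{eq:weak}, because $4\pi+2<15$ and $\hat v_i>2$ implies $v_i>1$. The two approximations thus add at most $4\delta_0$ to the second privacy parameter, for a total of $9\delta_0\le\delta$. They add at most $k+2\delta_0n\le k+1$ to the error.
\end{proof}

\section{Lower Bounds}

In the two main constructions, the universe consists of blocks of $O(1/\epsilon)$ elements. A few \emph{secret} sets contain a random part of each block. A large family of \emph{public} sets offers every possible complement. The contents of a public set are determined by its index, so naming it amounts to guessing the secrets.

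\subsection{Above $3/4$}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Let $N=\lfloor\log_2(m/k)\rfloor\ge1$ and $w=\lfloor\eta/(2\epsilon)\rfloor\ge\eta/(4\epsilon)$. The universe has $k-1$ parts. Each part has $N$ blocks, and each block consists of two \emph{halves} of $w$ elements. Thus $n=2w(k-1)N$.

The secret set $A$ contains one half of every block, chosen independently and uniformly. For each part, and each way of picking one half from each of its blocks, there is a public set consisting of the picked halves. This gives $1+(k-1)2^N\le m$ sets, and we pad with empty sets. The set $A$ and $k-1$ public sets cover everything, so $\OPT=n$.

Let $I$ be the output. For a half $X$, let $c_X=1$ if $I$ contains both the index of $A$ and a public set containing $X$. Otherwise let $c_X=0$. This is a function of $I$ alone. We claim that
\begin{equation}\label{eq:halves}
|S(I)|\le\frac{3n}4+w\sum_Xc_X\Big(\one[X\not\subseteq A]-\frac12\Big).
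\end{equation}
If $A$ is not chosen, then all $c_X$ vanish and $|S(I)|\le kn/(2(k-1))\le3n/4$. If $A$ is chosen, then $|S(I)|=n/2+w\sum_Xc_X\one[X\not\subseteq A]$ and $w\sum_Xc_X\le n/2$. This proves \eqref{eq:halves}.

Switching the half that $A$ uses in one block changes $2w$ edges. By Lemma~\ref{lem:group},
\[
\E\Big[c_X\Big(\one[X\not\subseteq A]-\frac12\Big)\Big]=\frac{\E[c_X\mid X\not\subseteq A]-\E[c_X\mid X\subseteq A]}4\le\frac{2w(\epsilon+\delta)}4\le\frac\eta2.
\]
There are $n/w$ halves, so $(3/4+\eta)n-\beta\le\E|S(I)|\le(3/4+\eta/2)n$.
\end{proof}

\subsection{Above $\alpha^*$ in Polynomial Time}

We need Feige's hardness result in a form that has bounded degrees and controls every budget. The construction is his partition-system reduction~\cite{Fei98}, and we include a proof to make these properties explicit.

A Label Cover instance consists of a biregular bipartite graph $(V_1,V_2,E)$, alphabets $\Sigma_1,\Sigma_2$, and maps $\Pi_{\ell v}:\Sigma_1\to\Sigma_2$ for $(\ell,v)\in E$. A labeling satisfies $(\ell,v)$ if $\Pi_{\ell v}$ sends the label of $\ell$ to that of $v$. For every $\zeta>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\zeta$ fraction of the edges. This holds with degrees and alphabet sizes bounded in terms of $\zeta$~\cite{ALMSS98,Raz98,Fei98}.

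\begin{lemma}\label{lem:feige}
For every $\xi\in(0,1)$ there is a constant $d$ for which the following problem is NP-hard. The input is a set system $(U_0,\mathcal F)$ and an integer $k_0\le|\mathcal F|$ with $k_0\le|U_0|\le dk_0$. Every set has between $1$ and $d$ elements, and every element lies in at most $d$ sets. We must distinguish two cases.
\begin{itemize}
\item \textsc{Yes}: some $k_0$ sets cover $U_0$.
\item \textsc{No}: for every $j\ge0$, any collection of at most $j$ sets leaves at least an $e^{-j/k_0}-\xi$ fraction of $U_0$ uncovered.
\end{itemize}
\end{lemma}
\begin{proof}
Let $M=\ln(1/\xi)$. Choose an integer $t\ge2$ such that $(1-1/t)^{tx}\ge e^{-x}-\xi/3$ for all $x\in[0,M]$. Let $M'=\lceil3tM/\xi\rceil$ and $\zeta=\xi/(3t^2M'^2)$, and start from a Label Cover instance with this $\zeta$.

A \emph{cell} is a tuple $(v,\ell_1,\dots,\ell_t)$, where $v\in V_2$ and the $\ell_i$ are neighbors of $v$, not necessarily distinct. The universe $U_0$ has one copy of the cube $[t]^{\Sigma_2}$ for each cell. For $\ell\in V_1$ and $a\in\Sigma_1$ there is a set $F_{\ell,a}$. In each cell, and for each position $i$ with $\ell_i=\ell$, it contains the slice $\{y:y_{\Pi_{\ell v}(a)}=i\}$. Let $k_0=|V_1|$. The size and degree bounds hold for some constant $d$. A satisfying labeling selects, in each cell, all $t$ slices of one coordinate. This gives the \textsc{Yes} case.

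Now suppose that no labeling satisfies more than a $\zeta$ fraction of the edges. View a collection of sets as an assignment of a list of labels to each $\ell\in V_1$, and let $x$ be the average list size. We must show that an $e^{-x}-\xi$ fraction is uncovered, so we may assume $x\le M$. Call a cell \emph{clean} if the images in $\Sigma_2$ of its $t$ lists are pairwise disjoint.

In a random cell, each $\ell_i$ is uniform in $V_1$. So some list is longer than $M'$ with probability at most $tM/M'\le\xi/3$. Let $\nu$ be the probability that the lists at two given positions both have size at most $M'$ and have intersecting images. Label each $\ell$ with a random member of its list. Independently, label each $v$ with the image of a random member of the list of a random neighbor. Use arbitrary labels when a list is empty. This satisfies at least a $\nu/M'^2$ fraction of the edges in expectation, so $\nu\le M'^2\zeta$. Hence the fraction of cells that are not clean is at most $\xi/3+t^2\nu\le2\xi/3$.

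Let $\Gamma$ be the total size of the $t$ lists of a cell. In a clean cell, distinct chosen slices constrain distinct coordinates, so the uncovered fraction is at least $(1-1/t)^\Gamma$. Over a random cell, $\E\Gamma=tx$. By Jensen's inequality, the overall uncovered fraction is at least $(1-1/t)^{tx}-2\xi/3\ge e^{-x}-\xi$.
\end{proof}

In the reduction below, we do not bound the optimum in the \textsc{No} case. We bound what a \emph{private} algorithm can cover, and this suffices to tell the two cases apart.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Parameters.} We may assume $\eta<1$. Let $\xi=\eta/8$. For $\theta\in(0,1)$, define the convex function
\[
\Psi_\theta(s,t)=(1-\theta)e^{-(1-\theta)t}+\theta e^{-s-(1-\theta)t}.
\]
At $\theta^*=1/(e-1)<0.6$ we have $\Psi_{\theta^*}(1,1)=1-\alpha^*$. Both partial derivatives there are negative, so the gradient is a negative multiple of $(\omega^*,1-\omega^*)$ for some $\omega^*\in(0,1)$. By convexity, $(1,1)$ minimizes $\Psi_{\theta^*}$ on the triangle $\{s,t\ge0:\omega^*s+(1-\omega^*)t\le1\}$. This minimum varies continuously with $(\theta,\omega)\in(0,1)^2$. We can therefore fix a rational $\theta\in(0,0.6]$ and positive integers $P,Q$ such that
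\begin{equation}\label{eq:psi}
\Psi_\theta(s,t)\ge1-\alpha^*-\xi\qquad\text{whenever $s,t\ge0$ and $Ps+Qt\le P+Q$.}
\end{equation}

Let $q$ be a positive integer with $\theta q$ integral, and let $D=\lceil1/\xi\rceil$. Put $Y=[q]^D$, and $Y_i=\{y\in Y:y_i\le\theta q\}$ for $i\in[D]$. Under the uniform measure, the $Y_i$ are independent events of probability $\theta$. With $d$ from Lemma~\ref{lem:feige}, set
\[
\epsilon_0=\frac{\xi}{2d|Y|},\qquad w=\lfloor\epsilon_0/\epsilon\rfloor\ge\frac{\epsilon_0}{2\epsilon}.
\]

\emph{Construction.} Take an instance $(U_0,\mathcal F,k_0)$ from Lemma~\ref{lem:feige}, and let $N=\lceil(C+1)\log_2|\mathcal F|\rceil$. For each $(u,p,p',j)\in U_0\times[P]\times[Q]\times[N]$, the universe has a block $B$, which is a copy of $Y\times[w]$. Each block receives an independent uniform secret $\phi(B)\in[D]$. There are two kinds of sets.
\begin{itemize}
\item For $F\in\mathcal F$ and $p\in[P]$, the secret set $(F,p)$ meets the blocks $(u,p,\cdot,\cdot)$ with $u\in F$. In each such block $B$, it contains $Y_{\phi(B)}\times[w]$.
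\item For $F\in\mathcal F$, $p'\in[Q]$, and each map $\chi$ from the blocks $(u,\cdot,p',\cdot)$ with $u\in F$ to $[D]$, there is a public set $(F,p',\chi)$. In each such block $B$, it contains $(Y\setminus Y_{\chi(B)})\times[w]$.
\end{itemize}
The budget is $k=(P+Q)k_0$. We have
\[
n=|U_0|PQN|Y|w,\qquad2^N\le m\le|\mathcal F|\,(P+QD^{dPN}).
\]
So the instance has polynomial size. Also $n=O(|\mathcal F|\log|\mathcal F|)$ and $m\ge|\mathcal F|^{C+1}$, so $m\ge n^C$ once $|\mathcal F|$ is large. Smaller instances can be decided by brute force. Finally, $n\ge c_1kN/\epsilon$ and $\ln m\le c_2N$ for constants $c_1,c_2>0$ that depend only on $\eta$. Taking $c=\eta c_1/(4c_2)$ ensures that $ck\ln(m)/\epsilon\le\eta n/4$.

Suppose that an algorithm as in the theorem exists, and let $I$ be its output on this random instance.

\emph{The \textsc{Yes} case.} For each $F$ in a cover of size $k_0$, take its $P$ secret sets and the $Q$ public sets whose map $\chi$ agrees with $\phi$. These $k$ sets cover every block. Hence $\OPT=n$ and
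\begin{equation}\label{eq:yes}
\E|S(I)|\ge(\alpha^*+3\eta/4)\,n.
\end{equation}

\emph{The \textsc{No} case: using privacy.} For a block $B$, let $a_B\in\{0,1\}$ indicate whether a chosen secret set meets $B$. Let $n_B$ be the number of chosen public sets that meet $B$, and let $T_B\subseteq[D]$ be the set of their values $\chi(B)$. All three are functions of $I$ alone, and $|T_B|\le n_B$.

If $\phi(B)\notin T_B$, then independence of the $Y_i$ shows that exactly a $\theta^{|T_B|}(1-\theta a_B)$ fraction of $B$ is uncovered. So in all cases the uncovered fraction of $B$ is at least
\begin{equation}\label{eq:block}
\theta^{n_B}(1-\theta a_B)-\theta^{|T_B|}\one[\phi(B)\in T_B].
\end{equation}
We bound the expectation of the subtracted term. Suppose the algorithm is instead run on the input in which block $B$ uses the label $1$ in place of $\phi(B)$. Then $T_B$ is independent of $\phi(B)$, and the expectation is at most $\max_jj\theta^j/D\le\xi$, since $\theta\le0.6$. At most $d$ secret sets meet $B$, so the two inputs differ in at most $d|Y|w$ edges. For each value of $\phi$, Lemma~\ref{lem:group} bounds the total variation distance between the outputs by $2\epsilon d|Y|w\le\xi$. The term lies in $[0,1]$, so on the true input
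\begin{equation}\label{eq:guess}
\E\big[\theta^{|T_B|}\one[\phi(B)\in T_B]\big]\le2\xi.
\end{equation}

\emph{The \textsc{No} case: using soundness.} We now bound the first term of \eqref{eq:block} for an arbitrary fixed output. Suppose it contains $s_pk_0$ secret sets with index $p$ and $t_{p'}k_0$ public sets with index $p'$. Fix $(p,p',j)$, and consider the blocks $B=(u,p,p',j)$ as $u$ ranges over $U_0$.

Keep each chosen public set with index $p'$ independently with probability $1-\theta$. Then $\theta^{n_B}$ is the probability that $u$ lies in none of the members of $\mathcal F$ underlying the kept sets. The expected number of kept sets is $(1-\theta)t_{p'}k_0$. The \textsc{No} property and Jensen's inequality give
\[
\frac1{|U_0|}\sum_{u}\theta^{n_B}\ge e^{-(1-\theta)t_{p'}}-\xi.
\]
Adding the $s_pk_0$ chosen secret sets to the kept sets gives, in the same way,
\[
\frac1{|U_0|}\sum_{u}\theta^{n_B}(1-a_B)\ge e^{-s_p-(1-\theta)t_{p'}}-\xi.
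\]
Since $1-\theta a_B=(1-\theta)+\theta(1-a_B)$, the average of $\theta^{n_B}(1-\theta a_B)$ over these blocks is at least $\Psi_\theta(s_p,t_{p'})-\xi$.

Let $\bar s$ and $\bar t$ be the averages of the $s_p$ and the $t_{p'}$. The budget constraint says that $P\bar s+Q\bar t\le P+Q$. By convexity and \eqref{eq:psi}, the average of $\theta^{n_B}(1-\theta a_B)$ over all blocks is at least
\[
\Psi_\theta(\bar s,\bar t)-\xi\ge1-\alpha^*-2\xi.
\]
Together with \eqref{eq:block} and \eqref{eq:guess}, this gives
\begin{equation}\label{eq:no}
\E|S(I)|\le(\alpha^*+4\xi)\,n=(\alpha^*+\eta/2)\,n.
\end{equation}

\emph{Deciding the instance.} Run the algorithm on $O(1/\eta^2)$ independent draws of the secrets. Accept if the average coverage exceeds $(\alpha^*+5\eta/8)n$. By \eqref{eq:yes}, \eqref{eq:no} and Hoeffding's inequality, this solves the problem of Lemma~\ref{lem:feige} with probability at least $2/3$ in polynomial time. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$.
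\end{proof}

\begin{remark}
Taking $N=\lceil(\log_2|\mathcal F|)^{C+1}\rceil$ instead gives instances of quasi-polynomial size with $(\ln n)^C=o(N)$. So for fixed $\epsilon\le\epsilon_0$, a polynomial-time $(\epsilon,\epsilon)$-edge private $(\alpha^*+\eta,\;k\,\mathrm{polylog}(n)/\epsilon)$-approximation that is valid for all $m$ would put $\mathsf{NP}$ in randomized quasi-polynomial time.
\end{remark}

\subsection{Every Constant Ratio}

We finish with the two comparisons mentioned in the introduction. The first is a routine reconstruction argument. The second is the packing argument of~\cite{GLMRT10,CNN23}, written for edge privacy.

\begin{proposition}\label{prop:floor}
Fix $\alpha\in(0,1]$, and consider an $(\alpha,\beta)$-approximation for Max Cover. Each of the following bounds holds for some $n$ within a constant factor of the bound itself. Constants depend on $\alpha$.
\begin{enumerate}
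\item If the algorithm is $(\epsilon,\delta)$-node private, with $\delta\le\epsilon\le\alpha/16$ and $m\ge\lceil4/\alpha\rceil k$, then $\beta=\Omega(k\log(m/k)/\epsilon)$.
\item If it is $(\epsilon,\delta)$-edge private, with $\epsilon\le1$ and $T=\min(m/k,\epsilon/\delta)\ge36/\alpha^2$, then $\beta=\Omega(k\log(T)/\epsilon)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first claim, let $q=\lceil4/\alpha\rceil$, $w=\lfloor\alpha/(16\epsilon)\rfloor$ and $N=\lfloor\log_q(m/k)\rfloor$. Take $k$ parts of $N$ blocks each, where a block consists of $q$ groups of $w$ elements. For each part, and each choice of one group per block, include the union of those groups as a set. Pad with empty sets. Let $R$ contain an independent uniform group from every block, so that $\OPT=kNw$. By Lemma~\ref{lem:group}, each group $X$ satisfies
\[
\Pr[X\subseteq S(I)\text{ and }X\subseteq R]\le\tfrac1q\big(\Pr[X\subseteq S(I)]+4w\epsilon\big).
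\]
At most $kN$ of the $qkN$ groups are covered. The expected value is therefore at most $(1/q+4w\epsilon)\OPT\le\alpha\OPT/2$, and $\beta\ge\alpha kNw/2$.

For the second claim, let $w=\lfloor\ln(T)/(2\epsilon)\rfloor\ge1$. Place $k$ disjoint sets of size $w$ at uniformly random distinct indices, and leave all other sets empty. If one planted set is emptied, its index is uniform among the $m-k+1$ empty positions, and it is chosen with probability at most $2k/m$. By Lemma~\ref{lem:group}, on the true input it is chosen with probability at most $e^{w\epsilon}(2k/m+\delta/\epsilon)\le3/\sqrt T\le\alpha/2$. Hence $\beta\ge\alpha kw/2$.
\end{proof}

\end{document}
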